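# When Is a Graph Distance Local? The ℓ₁ Doubly Stochastic Relaxation on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Replacing permutations by doubly stochastic matrices turns the chemical distance between graphs into a convex program that can be solved by message passing. We determine when the number of rounds can be independent of the graph size $n$. Our setting is the entrywise 1-norm without node features, bounded degree, additive error $\varepsilon n$, and algorithms that do not use node identifiers. Distances from the graphs of a class to arbitrary bounded-degree graphs can be computed in boundedly many rounds if and only if every graph of the class is close, in the relaxed distance, to a graph of bounded size. In that case constant-size samples suffice, and so do boundedly many iterations of consensus ADMM with a suitable penalty and averaged iterates. For classes closed under induced subgraphs, we prove that this happens exactly when the class is hyperfinite. For all graphs of maximum degree at most a fixed $\Delta\ge 11$, and $n^{-1/2}\le\varepsilon\le10^{-6}$, the optimal number of rounds is $\Theta(\varepsilon^{-1}\log n)$. In particular, Tinhofer's characterization of fractional isomorphism by color refinement is unstable on sparse graphs, and we identify the classes on which it is stable.**

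***Index Terms*—Graph Distances, Fractional Isomorphism, Color Refinement, Hyperfiniteness, ADMM, Distributed Algorithms**

## I. Introduction

The chemical distance between two graphs counts the edges on which they disagree under the best correspondence between their nodes. It is hard to compute. Bento and Ioannidis [1] showed that its convex relaxations retain the triangle inequality. For $n$-node graphs $G,H$ with adjacency matrices $A,B$, the basic such relaxation is

$$d(G,H)=\min_{P\in\mathcal W^n}\|AP-PB\|_1, \tag{1}$$

where $\mathcal W^n$ is the set of doubly stochastic matrices and the norm is entrywise. Moharrer, Gao, Wang, Bento, and Ioannidis [2] distribute Prob. (1), and its $p$-norm variants, using the Alternating Direction Method of Multipliers (ADMM). They bound the work and communication per iteration in terms of the sparsity of the graphs.

Scalability also depends on the number of iterations. Can a fixed number of rounds approximate $d(G,H)/n$, however large the sparse graphs become? If not, is the obstacle the algorithm or the distance?

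There is a natural reason to expect a positive answer. By Tinhofer's theorem [3], [4], $d(G,H)=0$ exactly when color refinement, itself a message-passing procedure, cannot distinguish $G$ from $H$. For dense graphs and the cut norm, this theorem is stable: similar color statistics imply a small distance [5]–[7]. A sparse analogue would allow Prob. (1) to be approximated from a constant number of sampled neighborhoods.

We show that the analogue is false in general, and determine where it holds. For graphs of bounded degree and additive error $\varepsilon n$, our contributions are as follows.

- We characterize the classes from which distances can be computed in boundedly many anonymous rounds (Thm. IV.2). Whenever any such algorithm succeeds, so does the ADMM of [2], with penalty $\rho=n$ and averaged iterates.
- We prove a dichotomy for hereditary classes (Thm. IV.3). Boundedly many rounds suffice if and only if the class is *hyperfinite*, i.e., its graphs break into bounded components after a few edges are deleted. This is so even though the relaxation cannot tell a regular expander from a union of small cliques.
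- We show that $\Theta(\varepsilon^{-1}\log n)$ anonymous rounds are necessary and sufficient in the worst case, for a degree bound of at least 11 and $n^{-1/2}\le\varepsilon\le10^{-6}$ (Cor. V.2). The lower bound includes explicit graphs whose color statistics agree exactly for $\log_2 n-10$ rounds, and whose distance is $\Omega(n)$.

Sec. II discusses earlier work and Sec. III fixes the model. Sec. IV states the two characterizations, Sec. V treats the worst case, and Sec. VI concludes. The main proofs are in the appendices.

## II. Related Work

**Graph Distances.** Grohe [8] surveys distances based on matrix norms and on subgraph statistics. Breitung, Gervens, and Grohe [9] bound the integrality gaps of nonconvex optimal transport relaxations. Convex relaxations have also been studied as estimators of a planted permutation [10], [11]. We ask instead which information about the graphs determines the relaxed value.

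**Fractional Isomorphism.** The zero set of (1) is described by color refinement and equitable partitions [3], [4]. Refinement can take $n-1$ rounds to stabilize [12]. Grebík and Rocha [5] extend the exact theory to graphons. Böker [6] proves a stable version with the cut norm, and Böker et al. [7] relate it to graph neural networks. These are the closest results to ours. Their normalization is that of dense graphs, under which all large bounded-degree graphs are close to the empty graph.

**Hyperfiniteness.** Newman and Sohler [13] prove that neighborhood statistics determine a hyperfinite graph up to $\varepsilon n$ edge edits; see also Elek [14]. Thm. IV.2 is a counterpart for the relaxed distance, with a necessary and sufficient condition. Its proof uses Alon's finite-net argument [15], and edge switches similar to those in [16].

**Amenability and Rigidity.** Condition (b) of Thm. IV.2 is a finite analogue of the weak compactness of Ozawa and Popa [17]. The proof of Thm. IV.3 adapts the spectral gap argument for Bernoulli shifts of nonamenable groups (see [18]) and uses noise sensitivity [19]. Two difficulties are particular to our setting: Prob. (1) controls only sums over neighbors, and the randomness changes the graph itself. Our explicit graphs are variants of Margulis's expanders [20], and the three-set argument in their analysis is that of Burger and Shalom [21], [22].

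**ADMM.** We use consensus ADMM [23] in the form given in [2]. The averaged-iterate inequality in Appendix B is standard [24]. Our observation is that, on the right classes, its constants do not depend on $n$.

## III. Technical Preliminary

### A. Basic Definitions and Notations

Fix $\Delta\ge2$, and let $\mathcal G_\Delta$ be the set of finite, nonempty, simple graphs of maximum degree at most $\Delta$. All graphs below belong to $\mathcal G_\Delta$. We write $u\sim u'$ for adjacency and $\mathbb E_u$ for the average over nodes. For a matrix $X$, we write $\|X\|$ for the *average* absolute value of its entries.

A class is *hereditary* if it is closed under nonempty induced subgraphs. An $n$-node graph is *$(\varepsilon,k)$-hyperfinite* if deleting at most $\varepsilon n$ edges leaves components of at most $k$ nodes. A class is *hyperfinite* if for every $\varepsilon>0$ there is a $k$ for which all its graphs are $(\varepsilon,k)$-hyperfinite.

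### B. Convex Relaxation

It is convenient to allow graphs of different sizes. An *alignment* of $G$ with $H$ is a nonnegative $V_G\times V_H$ matrix $W$ in which every row and column has average 1. Define

$$\operatorname{cost}(W)=\|AW-WB\|,\qquad \delta(G,H)=\min_{W}\operatorname{cost}(W),$$

where the minimum is over alignments. For two $n$-node graphs, the substitution $W=nP$ gives $\delta=d/n$. We use three elementary facts.

**Continuity.** Since $\|AX\|,\|XB\|\le\Delta\|X\|$, the cost is $2\Delta$-Lipschitz on all matrices.

**Composition.** Let $W_1$ align $G$ with $F$, let $W_2$ align $F$ with $H$, and let $C$ be the adjacency matrix of $F$. Then $W_1W_2/|V_F|$ aligns $G$ with $H$, and its entries are at most $|V_F|$. Its cost is at most the sum of the two costs, because

$$AW_1W_2-W_1W_2B=(AW_1-W_1C)W_2+W_1(CW_2-W_2B).$$

Transposition gives symmetry, so $\delta$ is a pseudometric.

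**Completion.** Suppose that $W\ge0$ has row and column averages at most 1, and $\|W\|=1-\gamma<1$. Adding the outer product of the row and column deficits, divided by $\gamma$, gives an alignment at distance $\gamma$ from $W$.

### C. Color Refinement and Rounds

Let $c_0$ be constant, and let $c_{r+1}(u)$ be the multiset of the values $c_r(u')$ for $u'\sim u$. We call $c_r(u)$ the *depth-$r$ color* of $u$. It takes finitely many values and determines the colors of smaller depth. Let $h_r(G)$ be the distribution of $c_r(u)$ for a uniform node $u$, and let $\tau_r(G,H)$ be the total variation distance between $h_r(G)$ and $h_r(H)$. For a color $a$, let $N_a(u)$ count the neighbors of $u$ with that color.

An *$r$-round algorithm* is any function of two $n$-node graphs that depends only on $n$, $h_r(G)$, and $h_r(H)$. This models deterministic anonymous message passing with unrestricted messages, local computation, and symmetric global aggregation. It excludes the use of node identifiers, with which a single aggregation could collect the whole input.

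Alignments of small cost nearly preserve colors of any fixed depth.

**Lemma III.1.** *Let $C_0=0$ and $C_{s+1}=2\Delta(2\Delta C_s+1)$. Every alignment $W$ satisfies*

$$\mathbb E_{u,v}\,W(u,v)\,\mathbf 1[c_s(u)\ne c_s(v)]\le C_s\operatorname{cost}(W).$$

The proof is in Appendix A.

### D. Consensus ADMM

Following [2], write Prob. (1) as a sum of local terms: the absolute entries of $AP-PB$, and the characteristic functions of the row and column simplices. Each term holds private copies of its variables. The feature terms of [2] vanish here. Whether or not their copies are retained, each variable has at most $2\Delta+3$ copies.

Let $x$ list all copies, let $\Psi(x)$ be the sum of the local terms, and let $\mathcal L$ be the subspace on which the copies of each variable agree. Starting from $z^0=y^0=0$, the iteration is

$$\begin{aligned}
x^{j+1}&=\arg\min_x\ \Psi(x)+\tfrac\rho2\|x-z^j+y^j\|_2^2,\\
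z^{j+1}&=\operatorname{proj}_{\mathcal L}(x^{j+1}+y^j),\\
y^{j+1}&=y^j+x^{j+1}-z^{j+1}.
\end{aligned}\tag{2}$$

Let $\bar Z$ be the matrix represented by the average of $z^1,\dots,z^t$. The *ADMM estimate* after $t$ iterations is $\|A\bar Z-\bar ZB\|_1/n$.

**Lemma III.2.** *If $\rho$ depends on the input only through $n$, the ADMM estimate after $t$ iterations is a $(2t+1)$-round algorithm.*

The proof is also in Appendix A.

## IV. Main Results

### A. Transferring Alignments

An alignment may have entries as large as $n$. If its entries are bounded, however, it can be transferred to any graph with similar color statistics.

**Theorem IV.1.** *Let $W$ align $G$ with $H$ and have entries at most $K$. For every $G'\in\mathcal G_\Delta$ and every integer $r\ge1$,*

$$\delta(G',H)\le\operatorname{cost}(W)+3\Delta\sqrt{\frac{\ln K}{r}}+6\Delta\,\tau_{2r}(G,G').$$

The proof is in Appendix A. Taking $H=G$ gives a stable form of Tinhofer's theorem for every graph that has a cheap self-alignment with bounded entries.

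### B. Characterizing Local Classes

This sufficient condition is also necessary, and it governs sampling and message passing alike. Each statement in the next theorem is required to hold for every $\varepsilon>0$ and every $G\in\mathcal C$. The constants $M,K,r,\gamma,q,t$ and the algorithms may depend only on $\varepsilon$, $\Delta$, and $\mathcal C$. The second graph $H$ ranges over *all* of $\mathcal G_\Delta$; in (e) and (f), it has the same size as $G$.

**Theorem IV.2.** *For a class $\mathcal C\subseteq\mathcal G_\Delta$, the following are equivalent.*

- **(a) Compression.** *Some $F\in\mathcal G_\Delta$ with at most $M$ nodes has $\delta(G,F)\le\varepsilon$.*
- **(b) Diffuse self-alignment.** *Some alignment of $G$ with itself has entries at most $K$ and cost at most $\varepsilon$.*
- **(c) Stability.** *If $\tau_r(G,H)\le\gamma$, where $\gamma>0$, then $\delta(G,H)\le\varepsilon$.*
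- **(d) Sampling.** *From the isomorphism types of the rooted radius-$r$ balls around $q$ independent uniform nodes of each graph, one can estimate $\delta(G,H)$ within $\varepsilon$ with probability at least $2/3$.*
- **(e) Bounded rounds.** *Some $r$-round algorithm computes $\delta(G,H)$ within $\varepsilon$.*
- **(f) ADMM.** *With $\rho=n$, the ADMM estimate after $t$ iterations is within $\varepsilon$ of $\delta(G,H)$.*

The proof is in Appendix B. We call these classes *local*. For given $G$, $K$, and $\varepsilon$, condition (b) can be checked by a linear program.

Hyperfinite classes are local (Lemma B.1). So is the class of regular graphs in $\mathcal G_\Delta$, since the all-ones self-alignment has cost zero. In particular, a local class can consist entirely of expanders.

### C. A Dichotomy for Hereditary Classes

The locality of expanders depends on symmetries among their colors. Our main theorem shows that these cannot survive the deletion of nodes.

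**Theorem IV.3.** *A hereditary class $\mathcal C\subseteq\mathcal G_\Delta$ is local if and only if it is hyperfinite.*

The proof is in Appendix C. For example, distances from bounded-degree planar graphs can be computed in a number of ADMM iterations independent of $n$. On any hereditary class containing a family of expanders, such as all subcubic graphs, all six conditions fail.

On hyperfinite classes, ball statistics already control the unrelaxed chemical distance [13]. Thus, among hereditary classes, the relaxation is local only where the original distance is itself determined by local statistics.

## V. Parallel Complexity

We now quantify the failure of locality.

**Theorem V.1.**

1. *If two $n$-node graphs in $\mathcal G_\Delta$ satisfy $h_r(G)=h_r(H)$, where $r\ge1$, then $\delta(G,H)\le 8\Delta(\log_2 n)/r$.*
2. *For integers $k\ge3$, $L\ge2$, and $n\ge21L4^k$, there are explicit $n$-node graphs $G,H\in\mathcal G_{11}$ with*

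$$h_{(k-2)L}(G)=h_{(k-2)L}(H)\qquad\text{and}\qquad d(G,H)\ge(4^k-1)/2000.$$

The proof is in Appendix D. Both graphs in part 2 encode a machine with two $k$-bit registers. The machine can swap the registers, add one to the other, or add a shifted copy of one to the other. In $G$ the shift inserts a zero, and in $H$ it is a rotation. For $L=2$ and $n=42\cdot4^k$, the color statistics agree for at least $\log_2n-10$ rounds, while $\delta(G,H)\ge10^{-5}$.

**Corollary V.2.** *Fix $\Delta\ge11$ and let $n^{-1/2}\le\varepsilon\le10^{-6}$. The least $r$ for which an $r$-round algorithm computes $\delta$ within $\varepsilon$ on all pairs of $n$-node graphs in $\mathcal G_\Delta$ is $\Theta(\varepsilon^{-1}\log n)$.*

By Lemma III.2, the lower bound applies to the ADMM estimate for every penalty chosen as a function of $n$ and $\varepsilon$. The upper bound concerns rounds only, and places no limit on message size or computation.

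**Other norms.** For $p>1$, let $\delta_p=n^{1-2/p}\min_{P\in\mathcal W^n}\|AP-PB\|_p$. Hölder's inequality and the uniform matrix give $\delta\le\delta_p\le\Delta$. Our round lower bounds compare $(G,G)$ with an indistinguishable pair $(G,H)$, so they also apply to $\delta_p$. This covers the lower bound of Cor. V.2, and the impossibility of boundedly many rounds on hereditary classes that are not hyperfinite.

## VI. Conclusions

On bounded-degree graphs, the relaxed distance (1) is computable in boundedly many anonymous rounds exactly on the classes that it can compress. Among hereditary classes, these are the hyperfinite ones. We leave open the full characterization for $p>1$, and a quantitative version of Thm. IV.3.

## Appendix A: Proofs of Lemmas III.1 and III.2 and Theorem IV.1

### A. Proof of Lemma III.1

Let $m_s$ denote the left-hand side, so that $m_0=0$. Define $Tg(u)=\mathbb E_vW(u,v)g(v)$. For each depth-$s$ color $a$,

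$$N_a-TN_a=A(\mathbf 1_a-T\mathbf 1_a)+(AT-TB)\mathbf 1_a.$$

Since $\sum_a\mathbb E_u|\mathbf 1_a-T\mathbf 1_a|=2m_s$, we obtain

$$\sum_a\mathbb E_u|N_a-TN_a|\le2\Delta m_s+\operatorname{cost}(W).$$

The same bound holds for the adjoint $T^*$. Nodes with different depth-$(s+1)$ colors differ in one of the integers $N_a$. Therefore

$$\begin{aligned}
m_{s+1}&\le\mathbb E_{u,v}W(u,v)\sum_a\big(N_a(u)-N_a(v)\big)^2\\
&=\sum_a\mathbb E_u\,N_a(N_a-TN_a)+\sum_a\mathbb E_v\,N_a(N_a-T^*N_a)\\
&\le2\Delta\big(2\Delta m_s+\operatorname{cost}(W)\big).\qquad\square
\end{aligned}$$

### B. Proof of Lemma III.2

Each coordinate in (2) is indexed by the type of its local term and at most three nodes. We show by induction that, after iteration $j$, its value is determined by this type, the depth-$2j$ colors of these nodes, and $n,h_{2j}(G),h_{2j}(H)$.

The proximal step for the entry $(u,v)$ is symmetric in the neighbors of $u$, and in those of $v$. It therefore needs one more level of color. A simplex projection depends on a coordinate's own input and on the multiset of all inputs, which the color statistics supply. Consensus averaging sums over neighbors and needs one further level. The dual update needs none. Finally, evaluating the estimate takes one last level. □

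### C. Proof of Theorem IV.1

The key step is that a bounded alignment can be made to depend on colors alone. Let $\Pi_t$ be the matrix that averages over the depth-$t$ color classes of $G$, and put $W_t=\Pi_tW$. This is again an alignment with entries at most $K$.

**Lemma A.1.** *Some $t\le2r-2$ satisfies $\operatorname{cost}(W_t)\le\operatorname{cost}(W)+3\Delta\sqrt{(\ln K)/r}$.*

We prove this in Appendix A-D. Fix such a $t$ and let $\gamma=\tau_{2r}(G,G')$. For a depth-$t$ color $c$, let $w_c$ be the corresponding row of $W_t$, or the all-ones row if $c$ does not occur in $G$. Define a $V_{G'}\times V_H$ matrix by $W'(u,\cdot)=w_{c_t(u)}$.

The average absolute residual in row $u$ is a function of $c_{t+1}(u)$. This function is the same for $G$ and $G'$ and takes values in $[0,2\Delta]$. Hence $\operatorname{cost}(W')\le\operatorname{cost}(W_t)+2\Delta\gamma$.

The rows of $W'$ have average 1. Its column averages $m(v)$ satisfy

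$$m-1=\sum_c\big(h_t(G')(c)-h_t(G)(c)\big)\,w_c,$$

so $\mathbb E_v(m(v)-1)_+\le\gamma$. Scale each column with $m(v)>1$ down to average 1, and apply completion. This gives an alignment within $2\gamma$ of $W'$, at an extra cost of at most $4\Delta\gamma$. □

### D. Proof of Lemma A.1

The numbers $I_t=\mathbb E_{u,v}W_t\ln W_t$ lie in $[0,\ln K]$. By Pinsker's inequality,

$$I_{t+2}-I_t=\mathbb E_{u,v}\,W_{t+2}\ln(W_{t+2}/W_t)\ge\tfrac12\|W_{t+2}-W_t\|^2.$$

Thus some $t\in\{0,2,\dots,2r-2\}$ has $\|W_{t+2}-W_t\|\le\sqrt{2(\ln K)/r}$. Applying $\Pi_{t+1}$ gives the same bound for $\|W_{t+1}-W_t\|$.

By the definition of colors, $A\Pi_j=\Pi_{j+1}A\Pi_j$ for all $j$. Transposing gives $\Pi_jA=\Pi_jA\Pi_{j+1}$. Consequently,

$$AW_t-W_tB=\Pi_{t+1}(AW-WB)+\Pi_{t+1}A(W_t-W_{t+2})+(W_{t+1}-W_t)B.$$

The lemma follows because $2\sqrt2<3$. □

## Appendix B: Proof of Theorem IV.2

We derive the theorem from three lemmas, which are proved afterwards.

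**Lemma B.1.** *For all $\varepsilon,k$ there is an $M$ such that every $(\varepsilon,k)$-hyperfinite graph is within $\delta$-distance $(2\Delta+2)\varepsilon$ of a graph with $M$ nodes.*

**Lemma B.2.** *For all $\varepsilon>0$ and $r\ge1$ there is a $k$ with the following property. For every $G$, some $(\varepsilon,k)$-hyperfinite graph on the same nodes gives every node the same depth-$r$ color as $G$ does.*

**Lemma B.3.** *Suppose that the $n$-node graphs $G,H$ have an alignment with entries at most $K$ and cost at most $\delta(G,H)+\varepsilon$. With $\rho=n$, the ADMM estimate after $t$ iterations has error at most*

$$4\Delta\left(\varepsilon+\frac{(2\Delta+3)\big(K+(4\Delta+2)^2\big)}{2t}\right).$$

### A. Proof of the Equivalences

**(a)⇒(b).** Compose an optimal alignment of $G$ with $F$ and its transpose. The result has entries at most $M$ and cost at most $2\varepsilon$.

**(b)⇒(c).** Apply Thm. IV.1 to the self-alignment, with $r$ large and $\gamma$ small.

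**(c)⇒(a).** The distributions $h_r(H)$, for $H\in\mathcal G_\Delta$, lie in a finite-dimensional simplex. Hence finitely many graphs form a $\gamma$-net for $\tau_r$. By (c), every $G\in\mathcal C$ is within $\varepsilon$ of one of them.

**(a)⇒(d).** Let $F$ be as in (a). Every alignment with $F$ has entries at most $M$, so Thm. IV.1 gives, for all $H,H'$ and $r$,

$$|\delta(H,F)-\delta(H',F)|\le3\Delta\sqrt{(\ln M)/r}+6\Delta\,\tau_{2r}(H,H').$$

Combine this with (c) and the triangle inequality. We obtain $r,\gamma$ such that $\tau_r(G,G')\le\gamma$ and $\tau_r(H,H')\le\gamma$ imply $|\delta(G,H)-\delta(G',H')|\le4\varepsilon$.

Fix a finite $\gamma/4$-net of graphs for $\tau_r$. A bounded number of samples estimates both color distributions within $\gamma/4$, with probability at least $2/3$. Return the distance between the two net graphs nearest to these estimates.

**(d)⇒(a).** Choose finitely many graphs whose radius-$r$ ball distributions form a $1/(4q)$-net in total variation. Let $F$ be the one nearest to $G$. The samples drawn from $(G,G)$ and from $(G,F)$ are within $1/4$ in total variation. So, on input $(G,F)$, the estimate is within $\varepsilon$ of zero with probability greater than $1/3$. Hence $\delta(G,F)\le2\varepsilon$.

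**(a)⇒(f).** Compose optimal alignments of $G$ with $F$ and of $F$ with $H$. The result has entries at most $M$ and cost at most $\delta(G,H)+2\varepsilon$. Apply Lemma B.3.

**(f)⇒(e).** This is Lemma III.2.

**(e)⇒(a).** Let $H$ be the graph given by Lemma B.2. The algorithm returns the same value on $(G,G)$ and on $(G,H)$, so $\delta(G,H)\le2\varepsilon$. Apply Lemma B.1 to $H$. □

### B. Proof of Lemma B.1

Under the identity alignment, deleting $\varepsilon n$ edges costs at most $2\varepsilon$. Let $F_1,\dots,F_T$ be the connected graphs in $\mathcal G_\Delta$ with at most $k$ nodes. Let $p_j$ be the fraction of nodes lying in components isomorphic to $F_j$ after the deletion.

Put $M=\lceil kT/\varepsilon\rceil$. Form $F$ from $\lfloor p_jM/|V_{F_j}|\rfloor$ copies of each $F_j$, and add at most $kT$ isolated nodes to reach size $M$. Set $W(u,v)=|V_{F_j}|/p_j$ if $u$ and $v$ are copies of the same node of $F_j$. Set all other entries to zero, including those of the added nodes.

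This matrix has cost zero, row and column averages at most 1, and $\|W\|\ge1-\varepsilon$. Completing it costs at most $2\Delta\varepsilon$. □

### C. Proof of Lemma B.2

Let $q$ be the number of possible depth-$r$ colors. We may assume $n>k$. Sort the nodes by depth-$r$ color and deal them cyclically into $g=\lceil n/k\rceil\le2n/k$ groups. Each group has at most $k$ nodes, and holds a $1/g$ share of each color class up to an error of one node.

Consider the simple graphs on these nodes in which every node has the same number of neighbors in each depth-$(r-1)$ class of $G$ as it has in $G$. By induction on the depth, they all have the same depth-$r$ colors as $G$. Choose one with the fewest edges between different groups.

Fix a group $S$. For depth-$(r-1)$ colors $a,b$, let $o_{ab}$ count the edges from a node of color $a$ in $S$ to a node of color $b$ outside $S$. Then

$$o_{ab}-o_{ba}=\sum_{u\in S,\ c_{r-1}(u)=a}N_b(u)-\sum_{u\in S,\ c_{r-1}(u)=b}N_a(u).$$

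Each sum is within $q\Delta$ of a $1/g$ share of the corresponding sum over all nodes, and those two sums are equal. So $|o_{ab}-o_{ba}|\le2q\Delta$.

Suppose that $o_{ab}\ge1$ and $o_{ba}>2\Delta(\Delta+1)$. Take an edge $ux$ counted by $o_{ab}$, with $u\in S$. There is an edge $vy$ counted by $o_{ba}$, with $v\in S$, such that $v$ is neither equal nor adjacent to $u$, and $y$ is neither equal nor adjacent to $x$. Replacing $ux,vy$ by $uv,xy$ preserves all neighbor counts and reduces the number of edges between groups, a contradiction.

Thus every $o_{ab}$ is at most $2\Delta(q+\Delta+1)$. At most $4q^2\Delta(q+\Delta+1)n/k$ edges join different groups, which is at most $\varepsilon n$ for large $k$. □

### D. Proof of Lemma B.3

In (2), we have $z^j\in\mathcal L$, $y^j\in\mathcal L^\perp$, and $x^{j+1}=z^{j+1}+y^{j+1}-y^j$. Optimality of the proximal step gives $\rho(z^j-z^{j+1}-y^{j+1})\in\partial\Psi(x^{j+1})$. Hence, for $z\in\mathcal L$ and $y\in\mathcal L^\perp$,

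$$\begin{aligned}
&\Psi(x^{j+1})+\rho\langle y,x^{j+1}\rangle-\Psi(z)\\
&\quad\le\rho\langle z^j-z^{j+1},z^{j+1}-z\rangle+\rho\langle y^j-y^{j+1},y^{j+1}-y\rangle\\
&\quad\le\tfrac\rho2\big(\|z^j-z\|_2^2-\|z^{j+1}-z\|_2^2+\|y^j-y\|_2^2-\|y^{j+1}-y\|_2^2\big).
\end{aligned}$$

Summing over $j$ and using convexity, the averages $\bar x,\bar z$ satisfy

$$\Psi(\bar x)+\rho\langle y,\bar x-\bar z\rangle\le\Psi(z)+\frac{\rho}{2t}\big(\|z\|_2^2+\|y\|_2^2\big).$$

Since $\bar x-\bar z\in\mathcal L^\perp$, this extends to every $y$ by projection.

Let $z$ represent $P=W/n$, where $W$ is the given alignment, and note that $\sum_{u,v}P_{uv}^2\le K$. Take $\rho=n$, $\Lambda=4\Delta+2$, and $y=(\Lambda/n)\operatorname{sign}(\bar x-\bar z)$. With $D=\|\bar x-\bar z\|_1$ and $d=d(G,H)$, we get

$$\Psi(\bar x)+\Lambda D\le d+\xi,\qquad \xi=n\Big(\varepsilon+\frac{(2\Delta+3)(K+\Lambda^2)}{2t}\Big).$$

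Let $\Phi=\|A\bar Z-\bar ZB\|_1$. Then $\Phi\le\Psi(\bar x)+D$, so $\Phi+(4\Delta+1)D\le d+\xi$.

The row copies in $\bar x$ form a row-stochastic matrix, and the column copies form a column-stochastic matrix. Their $\ell_1$ distances to $\bar Z$ sum to at most $D$. Completing their entrywise minimum gives a doubly stochastic matrix within $\ell_1$ distance $2D$ of $\bar Z$. Hence $d\le\Phi+4\Delta D$. Together, these bounds give $D\le\xi$ and $d-4\Delta\xi\le\Phi\le d+\xi$. □

## Appendix C: Proof of Theorem IV.3

Hyperfinite classes are local by Lemma B.1. For the converse, we delete a few nodes at random from a graph in which small sets expand. A diffuse self-alignment of the result assigns a random vector to each node. These vectors are nearly the same at adjacent nodes, up to a local change of coordinates, yet they depend on many of the deletions. The locations of this dependence then produce small sets that do not expand.

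We need two lemmas. Given depths $s<t$, call a node *settled* if any two of its neighbors with equal depth-$s$ colors also have equal depth-$t$ colors.

**Lemma C.1.** *Let $s<\ell\le t$. Let $W$ align a graph $Y$ with itself, with $W(u,v)$ depending only on $c_t(u)$ and $c_t(v)$. Suppose that at most an $\eta$ fraction of the nodes are unsettled, and that $(1+2\Delta C_\ell)\operatorname{cost}(W)\le\eta$.*

*Then there are vectors $f(c)$ of norm at most 1 in a Euclidean space, indexed by all depth-$t$ colors, and linear contractions $U_{ab}$, indexed by all pairs of depth-$s$ colors, with the following properties. The vectors $f(c)$ and $f(c')$ are orthogonal whenever $c,c'$ determine different depth-$\ell$ colors. Moreover, writing $f_u=f(c_t(u))$ for the nodes of $Y$,*

$$\mathbb E_u|f_u|^2\ge1-\eta,\qquad \mathbb E_u\sum_{u'\sim u}\big|f_{u'}-U_{c_s(u)c_s(u')}f_u\big|^2\le(4\Delta+1)\eta. \tag{3}$$

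For a set $\omega$ of deleted nodes, let $G^\omega$ be $G$ with all edges meeting $\omega$ removed. Write $c_r(u;\omega)$ for colors in $G^\omega$.

**Lemma C.2.** *Delete the nodes of $G$ independently, with probabilities in $[\kappa,1-\kappa]$. Fix a node $u$ and a depth-$\ell$ color $c$. The probability that $c_\ell(u;\omega)=c$ and that $G^\omega$ has a node at distance $\ell$ from $u$ is at most $(1-\kappa)^\ell$.*

### A. Proof of the Theorem

Suppose that $\mathcal C$ is hereditary and local, but not hyperfinite.

**Step 1: Small sets expand.** There is a $\theta>0$ such that, for every $m$, some graph of $\mathcal C$ is not $(\theta,m)$-hyperfinite. From this graph, repeatedly remove a nonempty set $S$ of at most $m$ nodes that has fewer than $\theta|S|$ edges to the other remaining nodes. The process cannot exhaust the graph. It ends with a graph $G_m\in\mathcal C$ in which the edge boundary satisfies

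$$|\partial S|\ge\theta|S|\qquad\text{whenever }|S|\le m. \tag{4}$$

In particular, $G_m$ has more than $m$ nodes. Pass to a subsequence along which, for every $r$, the distribution of the radius-$r$ ball around a uniform node converges.

**Step 2: Parameters.** Fix a small $\eta\le1/4$. Constants in $O(\cdot)$ below depend only on $\Delta$ and $\theta$. Delete each node of $G_m$ independently with probability $\eta$.

For each $r$, the law of $c_r(u;\omega)$, over both $u$ and $\omega$, converges to some $\nu_r$. Each entry of $h_r(G_m^\omega)$ is an average of indicators, each of which is independent of all but boundedly many others. By Chebyshev's inequality, $h_r(G_m^\omega)\to\nu_r$ in probability.

Let $\pi_j$ be the expected number, under $\nu_{j+1}$, of pairs of neighbors of the root with equal depth-$j$ colors. This sequence is nonincreasing. Choose the following parameters in order:

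1. $s$ with $\pi_s-\lim_j\pi_j\le\eta/2$;
2. an integer $J\ge2\Delta^{s+1}/\eta$;
3. $\ell>s$ with $(1-\eta/J)^\ell\le\eta$;
4. $\varepsilon=\eta/(2+4\Delta C_\ell)$;
5. $K=\max(2K_0,2/\eta)$, where $K_0$ is given by Thm. IV.2(b) for this $\varepsilon$;
6. $r$ with $6\Delta\sqrt{(\ln K)/r}\le\varepsilon$, and $t=\max(2r,\ell)$.

Finally, take $m\ge\Delta^{t+1}$ sufficiently large, and write $G=G_m$.

**Step 3: Random vectors.** Fix an outcome $Y=G^{\omega_0}$ in which the fraction of deleted nodes lies in $[\eta/2,2\eta]$ and $h_{t+1}(Y)$ is within $o(1)$ of $\nu_{t+1}$, as $m\to\infty$. The fraction of unsettled nodes in $Y$ is at most $\pi_s-\pi_t+o(1)\le\eta$.

The retained nodes induce a graph of $\mathcal C$. Combine its self-alignment from Thm. IV.2(b) with a constant block on the deleted nodes. After rescaling the two blocks, we have a self-alignment of $Y$ with entries at most $K$ and cost at most $\varepsilon$. Apply Lemma A.1 to its rows and then to its columns. The result depends only on depth-$t$ colors and has cost at most $2\varepsilon$. Lemma C.1 now supplies $f$ and $U$.

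Keep $f$ and $U$ fixed, and let $\omega$ be random again. Define $X_u(\omega)=f(c_t(u;\omega))$, and use the norm $\|X\|_{L^2}^2=\mathbb E_\omega|X(\omega)|^2$. For adjacent nodes $u,u'$ of $G$, define

$$(\mathcal U_{uu'}X)(\omega)=U_{c_s(u;\omega)\,c_s(u';\omega)}X(\omega),\qquad e_{uu'}=\|X_{u'}-\mathcal U_{uu'}X_u\|_{L^2}.$$

The quantities averaged in (3) are functions of $c_{t+1}(u)$ bounded by $4\Delta$. So (3) holds in expectation for $G^\omega$, up to $o(1)$. An edge of $G$ is missing from $G^\omega$ with probability at most $2\eta$, and the squared difference is always at most 4. Therefore, with adjacency taken in $G$ from now on,

$$\mathbb E_u\|X_u\|_{L^2}^2\ge1-2\eta,\qquad \mathbb E_u\sum_{u'\sim u}e_{uu'}^2=O(\eta). \tag{5}$$

**Step 4: The vectors depend on many nodes.** Expand $X_u=\sum_S\hat X_u(S)\chi_S$ in the orthonormal Fourier–Walsh basis of the product measure. Only sets $S$ contained in the radius-$t$ ball around $u$ occur. Put

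$$\mu_u(S)=|\hat X_u(S)|^2,\qquad \beta_u=\sum_{|S|<J}\mu_u(S).$$

Obtain $\omega'$ from $\omega$ by resampling each node independently with probability $1/J$. We have $(1-1/J)^{J-1}\ge1/3$. By the orthogonality in Lemma C.1,

$$\frac{\beta_u}{3}\le\sum_S\Big(1-\frac1J\Big)^{|S|}\mu_u(S)=\mathbb E\langle X_u(\omega),X_u(\omega')\rangle\le\Pr[c_\ell(u;\omega)=c_\ell(u;\omega')].$$

Given $\omega$, Lemma C.2 applies to $\omega'$ with $\kappa=\eta/J$. So the last probability is at most $\eta$, plus the probability that $G^{\omega'}$ has no node at distance $\ell$ from $u$.

In the latter event, $u$ is deleted or lies in a component of at most $\Delta^\ell\le m$ retained nodes. By (4), each such component $S$ has at least $\theta|S|$ edges of $G$ leading to deleted nodes. The expected fraction of such nodes $u$ is thus at most $\eta+\Delta\eta/\theta$. Hence

$$\mathbb E_u\beta_u=O(\eta). \tag{6}$$

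**Step 5: Contradicting expansion.** Let $\lambda_S$ be the uniform distribution on $S$, with $\lambda_\emptyset=0$. Define the measure $\phi_u=\sum_S\mu_u(S)\lambda_S$ on the nodes of $G$. By (5) and (6), $\mathbb E_u\|\phi_u\|_1\ge1-O(\eta)$.

Fix $u\sim u'$, and let $D$ be the set of nodes within distance $s$ of either. Then $|D|\le2\Delta^{s+1}\le\eta J$. For $T$ disjoint from $D$, let $Q_T$ project onto the Fourier terms with $S\setminus D=T$. The contraction $\mathcal U_{uu'}$ depends only on the coordinates in $D$, so it commutes with every $Q_T$. It follows that

$$\|Q_TX_{u'}\|_{L^2}-\|Q_TX_u\|_{L^2}\le\|Q_T(X_{u'}-\mathcal U_{uu'}X_u)\|_{L^2}.$$

Using $(x^2-y^2)_+\le2x(x-y)_+$ for $x,y\ge0$, and then Cauchy–Schwarz,

$$\sum_T\big(\|Q_TX_{u'}\|_{L^2}^2-\|Q_TX_u\|_{L^2}^2\big)_+\le2e_{uu'}.$$

Also, $\|\lambda_S-\lambda_{S\setminus D}\|_1$ is always at most 2, and is at most $2\eta$ when $|S|\ge J$. So $\phi_u$ is within $2\beta_u+2\eta$, in $\ell_1$, of $\sum_T\|Q_TX_u\|_{L^2}^2\lambda_T$. The same holds for $u'$. Consequently,

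$$\sum_x\big(\phi_{u'}(x)-\phi_u(x)\big)_+\le2e_{uu'}+2\beta_u+2\beta_{u'}+4\eta. \tag{7}$$

For each $x$, the function $u\mapsto\phi_u(x)$ is supported on the radius-$t$ ball around $x$, which has at most $m$ nodes. Applying (4) to its level sets gives

$$\theta\sum_u\phi_u(x)\le\sum_u\sum_{u'\sim u}\big(\phi_{u'}(x)-\phi_u(x)\big)_+.$$

Sum over $x$, divide by $|V_G|$, and use (5)–(7) with Cauchy–Schwarz. We get $\theta(1-O(\eta))\le O(\sqrt\eta)$, which is false for small $\eta$. □

### B. Proof of Lemma C.1

Let $A$ be the adjacency matrix of $Y$. Put $W'(u,v)=W(u,v)\mathbf 1[c_\ell(u)=c_\ell(v)]$ and $R=AW'-W'A$. Lemma III.1 gives $\|W-W'\|\le\eta$ and $\|R\|\le\eta$.

Our Euclidean space consists of the functions on $V_Y$, with $|g|^2=\mathbb E_vg(v)^2$. Let $f_u=\sqrt{W'(u,\cdot)}$, which depends only on $c_t(u)$, and set $f(c)=0$ for colors absent from $Y$. The norm bound, the orthogonality, and the first part of (3) are immediate.

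For a node $v'$ of depth-$s$ color $b$, define

$$(U_{ab}g)(v')=\sum_{v\sim v',\ c_s(v)=a}\frac{g(v)}{\sqrt{N_a(v')N_b(v)}},$$

and let $U_{ab}g$ vanish at all other nodes. By Cauchy–Schwarz, $(U_{ab}g)(v')^2\le\sum_v g(v)^2/N_b(v)$, with the same range of summation. Summing over $v'$ shows that $U_{ab}$ is a contraction.

The second quantity in (3) equals $\mathbb E_{u,v'}\Sigma(u,v')$. Here, with $a=c_s(u)$, $b=c_s(v')$, and $y=(U_{ab}f_u)(v')$,

$$\Sigma(u,v')=\sum_{u'\sim u,\ c_s(u')=b}\big(f_{u'}(v')-y\big)^2.$$

Let $N=N_b(u)$, which we may assume is positive. Since $\ell>s$, we have $N_b(v)=N$ whenever $W'(u,v)>0$. Therefore

$$\sum_{u'\sim u,\ c_s(u')=b}f_{u'}(v')^2=(AW')(u,v'),\qquad Ny^2\le(W'A)(u,v'). \tag{8}$$

All terms are nonnegative, so $\Sigma\le AW'+W'A$ entrywise. The latter matrix has row and column averages at most $2\Delta$. Hence the pairs in which $u$ or $v'$ is unsettled contribute at most $4\Delta\eta$.

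If $v'$ is settled, the terms in the sum defining $y$ are equal, so the inequality in (8) is an equality. If $u$ is settled, the $N$ numbers $f_{u'}(v')$ have a common value $x$. When both are settled,

$$\Sigma(u,v')=N(x-y)^2\le|Nx^2-Ny^2|=|R(u,v')|.$$

These pairs contribute at most $\eta$. □

### C. Proof of Lemma C.2

For each $j\le\ell$, the color $c$ prescribes the number of walks of length $j$ from $u$. Condition on $u$ being retained, and put $L_0=\{u\}$. At stage $j$, reveal all unrevealed $G$-neighbors of $L_{j-1}$, and let $L_j$ consist of the retained ones. The number of walks of length $j$ is then determined.

If there is no node to reveal at stage $j$, the event fails. Otherwise, single out one such node and condition on the others. Retaining it strictly increases the number of walks of length $j$, so at most one of its two states gives the prescribed number. Each of the $\ell$ stages is therefore passed with conditional probability at most $1-\kappa$. □

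## Appendix D: Proofs of Parallel Complexity Results

### A. Proof of Theorem V.1, Part 1

We use Hopcroft's halving argument [25]. For $t<r$, designate in each depth-$t$ class a most frequent depth-$(t+1)$ color, making the same choice in both graphs. Call the other nodes of the class *irregular at $t$*. The class of an irregular node shrinks by at least half, so each node is irregular at most $\log_2n$ times. Hence, for some $t<r$, each graph has $i\le n(\log_2n)/r$ irregular nodes.

Let $|a|$ be the size of the depth-$t$ class $a$. Put $P_{uv}=1/|a|$ if $u,v$ both have color $a$, and $P_{uv}=0$ otherwise. For $u$ of color $a$ and $v$ of color $b$,

$$(AP)_{uv}=N_b(u)/|b|,\qquad (PB)_{uv}=N_a(v)/|a|.$$

The numbers $e_{ab}=\sum_{c_t(u)=a}N_b(u)$ are symmetric in $a,b$ and agree in the two graphs. The $\ell_1$ distance from $AP$ to the matrix with entries $e_{ab}/(|a||b|)$ is

$$\sum_a\sum_{u\in a}\sum_b\Big|N_b(u)-\frac{e_{ab}}{|a|}\Big|\le\sum_a\frac1{|a|}\sum_{u,u'\in a}\sum_b|N_b(u)-N_b(u')|\le4\Delta i.$$

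Indeed, the innermost sum is at most $2\Delta$, and it vanishes unless $u$ or $u'$ is irregular. The same bound holds for $PB$, so $d(G,H)\le8\Delta i$. □

### B. Proof of Theorem V.1, Part 2

**Construction.** Let $\sigma$ be the left shift on sequences $(a_0,a_1,\dots)$ over $\mathbb F_2$. On pairs of sequences, define the linear involutions

$$g_1(a,b)=(a+\sigma b,\,b),\qquad g_2(a,b)=(a+b,\,b),\qquad g_3(a,b)=(b,a).$$

Let $S_G$ be the set of nonzero pairs that vanish from position $k$ onward. Let $S_H$ be the set of nonzero $k$-periodic pairs. These sets of *states* are disjoint, each has size $4^k-1$, and each is permuted by every $g_i$.

We build $G$ from $S_G$, and $H$ from $S_H$, in the same way. Create a hub $o_x$ for each state $x$. For each $x$ and each $i\in\{1,2,3\}$, add a path

$$o_x=w_0^{x,i},\ w_1^{x,i},\ \dots,\ w_L^{x,i},\ w_{L+1}^{x,i}=o_{g_ix}$$

with $L$ new internal nodes. Fix numbers $d_{ij}\in\{2,\dots,7\}$ with $d_{i1}=2i$, $d_{iL}=2i+1$, and $d_{i,j-1}\ne d_{i,j+1}$ for $1<j<L$. Attach leaves so that $w_j^{x,i}$ has degree $d_{ij}$ for $1\le j\le L$, and the hub of $(a,b)$ has degree $8+2a_0+b_0$.

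Both graphs are simple, have maximum degree 11, and have the same number of nodes, at most $(6+18L)4^k\le21L4^k$. Add isolated nodes to reach size $n$. By construction, the non-leaf neighbors of any node have distinct degrees.

**The colors agree.** Match $S_G$ with $S_H$ by the first $k$ positions, and extend this to a bijection between the nodes. The depth-$r$ color of a node is determined by its tree of nonbacktracking walks of length at most $r$. For corresponding nodes, these trees can differ only in the number of leaves at hubs.

Start from a node belonging to state $x$. Each hub reached is $o_{wx}$, where $w$ is a word of length at most $1+\lfloor r/(L+1)\rfloor$ in the $g_i$. For $r=(k-2)L$, this length is at most $k-1$. Position 0 of $wx$ is then a function of the first $k$ positions of $x$, by the same formula in both graphs. Hence corresponding nodes have equal depth-$r$ colors.

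**The distance is large.** Let $P$ be optimal in (1), with value $d$. Obtain $P'$ by setting to zero the entries that pair nodes of different degrees. By Lemma III.1 with $C_1=22$,

$$\|P-P'\|_1\le22d,\qquad \|AP'-P'B\|_1\le485d.$$

Let $x\in S_G$, $y\in S_H$, and $0\le j\le L$. By the choice of degrees, the entry of $AP'-P'B$ at $(w_j^{x,i},w_{j+1}^{y,i})$ equals

$$P'(w_{j+1}^{x,i},w_{j+1}^{y,i})-P'(w_j^{x,i},w_j^{y,i}).$$

Different tuples $(x,y,i,j)$ give different entries. Put $\mu(x,y)=P'(o_x,o_y)$ and $e_i=\sum_{x,y}|\mu(g_ix,g_iy)-\mu(x,y)|$. Telescoping along the paths, and counting the mass in the hub rows, we get

$$e_1+e_2+e_3\le485d,\qquad \sum_{x,y}\mu(x,y)\ge4^k-1-22d. \tag{9}$$

Write $x+y=(a,b)$, which is nonzero. Let $\operatorname{ord}(a)$ be the first nonzero position of $a$, with $\operatorname{ord}(0)=\infty$. Divide the pairs $(x,y)$ into three types, $<$, $=$, and $>$, by comparing $\operatorname{ord}(a)$ with $\operatorname{ord}(b)$. Let $\mu_<,\mu_=,\mu_>$ be their masses.

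On the support of $\mu$, the two hubs have equal degrees, so $a_0=b_0=0$. There, $g_1$ sends types $=$ and $>$ to type $<$, because $\operatorname{ord}(a+\sigma b)=\operatorname{ord}(b)-1$. Similarly, $g_2$ sends type $>$ to type $=$, and $g_3$ sends type $<$ to type $>$. Therefore

$$\mu_=+\mu_>\le\mu_<+e_1,\q\ \mu_>\le\mu_=+e_2,\qquad \mu_<\le\mu_>+e_3.$$

The first and third inequalities give $\mu_=\le e_1+e_3$. Substituting back, the total mass is at most $4(e_1+e_2+e_3)$. By (9), $4^k-1\le1962d$. □

### C. Proof of Corollary V.2

By part 1 and the triangle inequality, two inputs with the same depth-$r$ color statistics have distances within $16\Delta(\log_2n)/r$ of each other. An algorithm may therefore return the distance of any pair with the observed statistics. This proves the upper bound.

For the lower bound, let $k$ be the least integer with $4^k-1>4000\varepsilon n$, and put $L=\lfloor n/(21\cdot4^k)\rfloor$. Then $4^k\le16004\varepsilon n$, so $L\ge\max(2,10^{-6}/\varepsilon)$. Also $k-2\ge\frac14\log_2n$. The graphs of part 2 have $\delta(G,H)>2\varepsilon$, but an algorithm with at most $(k-2)L$ rounds returns the same value on $(G,G)$ and on $(G,H)$. □

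## References

[1] J. Bento and S. Ioannidis, "A family of tractable graph metrics," *Applied Network Science*, 2019.

[2] A. Moharrer, J. Gao, S. Wang, J. Bento, and S. Ioannidis, "Massively distributed graph distances," *IEEE Transactions on Signal and Information Processing over Networks*, 2020.

[3] G. Tinhofer, "Graph isomorphism and theorems of Birkhoff type," *Computing*, 1986.

[4] M. V. Ramana, E. R. Scheinerman, and D. Ullman, "Fractional isomorphism of graphs," *Discrete Mathematics*, 1994.

[5] J. Grebík and I. Rocha, "Fractional isomorphism of graphons," *Combinatorica*, 2022.

[6] J. Böker, "Graph similarity and homomorphism densities," in *ICALP*, 2021.

[7] J. Böker, R. Levie, N. Huang, S. Villar, and C. Morris, "Fine-grained expressivity of graph neural networks," in *NeurIPS*, 2023.

[8] M. Grohe, "Some thoughts on graph similarity," arXiv:2411.10182, 2024.

[9] J. Breitung, T. Gervens, and M. Grohe, "Graph similarity meets optimal transport," arXiv:2611.05048, 2026.

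[10] V. Lyzinski, D. E. Fishkind, M. Fiori, J. T. Vogelstein, C. E. Priebe, and G. Sapiro, "Graph matching: Relax at your own risk," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2016.

[11] L. Massoulié, S. M. Varma, L. Vassaux, and I. Waldspurger, "Phase transition in convex relaxations for graph alignment," arXiv:2606.15581, 2026.

[12] S. Kiefer and B. D. McKay, "The iteration number of colour refinement," in *ICALP*, 2020.

[13] I. Newman and C. Sohler, "Every property of hyperfinite graphs is testable," *SIAM Journal on Computing*, 2013.

[14] G. Elek, "Finite graphs and amenability," *Journal of Functional Analysis*, 2012.

[15] L. Lovász, *Large Networks and Graph Limits*. American Mathematical Society, 2012, ch. 19.

[16] H. Fichtenberger, P. Peng, and C. Sohler, "On constant-size graphs that preserve the local structure of high-girth graphs," in *APPROX/RANDOM*, 2015.

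[17] N. Ozawa and S. Popa, "On a class of II₁ factors with at most one Cartan subalgebra," *Annals of Mathematics*, 2010.

[18] A. S. Kechris and T. Tsankov, "Amenable actions and almost invariant sets," *Proceedings of the American Mathematical Society*, 2008.

[19] I. Benjamini, G. Kalai, and O. Schramm, "Noise sensitivity of Boolean functions and applications to percolation," *Publications Mathématiques de l'IHÉS*, 1999.

[20] G. A. Margulis, "Explicit constructions of concentrators," *Problemy Peredachi Informatsii*, 1973.

[21] M. Burger, "Kazhdan constants for SL(3,ℤ)," *Journal für die reine und angewandte Mathematik*, 1991.

[22] Y. Shalom, "Bounded generation and Kazhdan's property (T)," *Publications Mathématiques de l'IHÉS*, 1999.

[23] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Foundations and Trends in Machine Learning*, 2011.

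[24] B. He and X. Yuan, "On the O(1/n) convergence rate of the Douglas–Rachford alternating direction method," *SIAM Journal on Numerical Analysis*, 2012.

[25] J. Hopcroft, "An n log n algorithm for minimizing states in a finite automaton," in *Theory of Machines and Computations*, 1971.
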